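# When Can Inference After Least Squares Model Averaging Ignore the Estimation of the Weights?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xie (2012) proposed $t$ and Wald statistics for averaged "core" coefficients that treat the estimated model weights as fixed. We determine when this is justified for nested models and for a class of non-nested models. The target is the average of the models' population coefficients at the estimated weights. We assume $o(n)$ fixed regressors, homoskedastic errors, an approximately correct full model, bounded variance inflation and no influential observation.

For any number of nested models, the $t$ statistic is asymptotically standard normal, uniformly over all coefficient values, if and only if the largest partial $R^2$ per added regressor tends to zero. Sufficiency needs four moments, and necessity already holds for normal errors. Model selection can fail under the same condition. The result follows from matching finite sample bounds in terms of one index of the regressors. The bounds also cover all subsets of orthogonal regressors, where coverage can tend to zero. For that case we give a corrected statistic under normal errors and a correct full model. With a fixed number of regressors and normal errors, we show that the standard normal limit fails for almost every local parameter unless the variance inflation vanishes.

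JEL classification: C12, C52

Keywords: Model Averaging, MAPC, Uniform Inference, Isotonic Regression

## 1 Introduction

An applied researcher is usually sure about a few regressors and unsure about many others. Model averaging responds by combining several regressions with weights estimated from the data. The researcher then needs a standard error, and the estimated weights appear to rule out the usual one.

The prediction theory of least squares averaging is well developed. Hansen (2007) and Wan, Zhang and Zou (2010) proved that Mallows model averaging (MMA) is asymptotically optimal. Peng, Li and Yang (2023) and Peng (2025) weakened the conditions. Xie (2012) introduced the model average prediction criterion (MAPC), which extends Amemiya (1980) and needs no preliminary variance estimate.

Results on inference are mostly negative. With a fixed number of regressors, averaging estimators have nonstandard limits (Hjort and Claeskens 2003; Liu 2015; Zhang and Liu 2019). Pötscher (2006) showed for one such estimator that its distribution cannot be estimated uniformly. In high dimensions, Wan, Fang and Jiang (2025) and Léonard, Pircalabelu and von Sachs (2025) obtain inference by other constructions, based on sparsity or the debiased Lasso.

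A related literature studies coefficients defined by a selected model. Berk et al. (2013) enlarge the critical value, and Lee et al. (2016) condition on the selection. Uncorrected intervals can undercover such targets (Leeb, Pötscher and Ewald 2015). Zhao, Witten and Shojaie (2021) justify them after the Lasso, under conditions on the unknown coefficients that make the selected model asymptotically deterministic. Guerre and Wang (2026) study when weight estimation can be ignored in averaging estimators from independent subsamples.

Xie (2012) proposed to use uncorrected statistics for the average coefficient and claimed that they have standard limits. In this paper, we show that the claim fails with a fixed number of regressors, but holds in a strong form in many problems of growing dimension. Our conditions can be checked from the regressors, and they place no restriction on the regression coefficients.

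We consider approximation models built from ordered lists of regressors, with different lists orthogonal given the core regressors. One list gives an arbitrary nested family. We define an index $\Psi$ of the regressors that bounds the effect of estimating the weights, for every mean vector. For normal errors, bounded variance inflation and groups of nondecreasing size, the bound is attained up to a constant. Under the regularity conditions of Section 3.2, this makes $\Psi\to0$ necessary and sufficient for uniform validity. For $p$ equally influential regressors added one at a time, $\Psi$ has order $p^{-1/6}$. For all subsets of $p$ such orthogonal regressors, it has order $p^{1/2}$.

The proofs use the known link between nested averaging and isotonic regression (Beran and Dümbgen 1998; Chen, Klusowski and Tan 2023). Combining the min-max formula with maximal inequalities is standard in isotonic risk bounds (Zhang 2002). To our knowledge, the index, its lower bound and the resulting inference theory are new.

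Section 2 sets out the framework. Section 3 states the results. Section 4 applies them to the choice of approximation models, and Section 5 concludes. Appendix A contains the proofs.

## 2 Model Averaging and the Average Coefficient

Let $y=\mu+u\in\mathbb R^n$. The nonrandom matrix $X=[X_c,X_p]$ has full column rank $K<n$ and collects the core and potential regressors. Approximation model $m$ contains $X_c$ and some columns of $X_p$, and has projection matrix $P_m$. The core-only model $P_0$ and the full model $P_L$ are always among the approximation models.

For $w$ in the unit simplex, let
$$P(w)=\sum_m w_mP_m,\qquad k(w)=\operatorname{Tr}P(w),\qquad \mathrm{RSS}(w)=\|y-P(w)y\|^2 .$$
The MAPC weights $\hat w$ minimize
$$\mathrm{RSS}(w)\,\phi(k(w)),\qquad \phi(k)=\frac{n+k}{n-k}.$$
Ties are broken by a measurable function of the residuals. Put $\hat\sigma^2=\mathrm{RSS}(\hat w)/(n-k(\hat w))$, $S=\|y-P_Ly\|^2$ and $\hat\sigma_L^2=S/(n-K)$.

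Let $R$ be a nonzero $1\times K$ contrast involving only core coefficients, and let $a=X(X^\top X)^{-1}R^\top$. Model $m$ estimates the contrast by $a^\top P_my$, whose mean is $\beta^{(m)}=a^\top P_m\mu$. The average estimator and the average coefficient are
$$\hat\beta(w)=a^\top P(w)y,\qquad \beta(w)=\sum_mw_m\beta^{(m)} .$$
We study
$$t_n=\frac{\hat\beta(\hat w)-\beta(\hat w)}{\hat\sigma\,\|P(\hat w)a\|}.\tag{1}$$
When $R$ has $k_R$ linearly independent rows, $a$ becomes an $n\times k_R$ matrix $A$. The Wald statistic $W_n$ then uses the covariance matrix $\hat\sigma^2A^\top P(\hat w)^2A$.

We read Xie's target as $\beta(\hat w)$ because his argument conditions on $\hat w$ and takes the estimation error to have mean zero. It is the averaging counterpart of the target in Berk et al. (2013). In general it differs from the full-model coefficient $\beta^{(L)}$, which we treat in Corollary 2. None of our probabilities is conditional on $\hat w$.

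Let $w_s$ denote any minimizer of the Mallows criterion $\mathrm{RSS}(w)+2sk(w)$.

**Lemma 1**

*(i) The variance estimator in Section 3.3 of Xie (2012) gives the denominator of (1).*

*(ii) $\hat w$ minimizes the Mallows criterion with $s=\hat s\equiv n\,\mathrm{RSS}(\hat w)/(n^2-k(\hat w)^2)$.*

*(iii) $S/n\le\hat s\le\hat\sigma^2\le\phi(K)S/n$.*

The theorems use MAPC only through this lemma. They therefore also hold for MMA, with $\hat s=\hat\sigma^2=\hat\sigma_L^2$.

## 3 Asymptotic Properties

### 3.1 The Effect of Estimating the Weights

**Assumption 1** *The $u_i$ are independent, with $\mathbb Eu_i=0$, $\mathbb Eu_i^2=\sigma^2$ and $\mathbb Eu_i^4\le\kappa\sigma^4$.*

**Assumption 2** *The potential regressors are divided into $J$ lists. Each list is an ordered sequence of groups, called steps. The approximation models are all those formed from $X_c$ and a possibly empty initial segment of each list. Different lists are orthogonal after $X_c$ is partialled out.*

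With $J=1$, Assumption 2 describes any nested family and imposes no orthogonality. With one regressor in each list, it describes all subsets of orthogonal regressors.

Let $\Pi_j$ be the change in the projection matrix when step $j$ is added, and let $d_j$ be its rank. The $\Pi_j$ are mutually orthogonal projections, and
$$P(w)=P_0+\sum_j\lambda_j\Pi_j ,$$
where $\lambda_j$ is the total weight on the models containing step $j$. We say that *steps do not shrink* if $d_j$ is nondecreasing along each list.

Let $Y_j=\|\Pi_jy\|^2$ and $\bar Y_j=\mathbb EY_j$. Within each list, let $\hat v_j$ be the nonincreasing isotonic regression of $Y_j/d_j$ with weights $d_j$. Define $v_j\ge\sigma^2$ in the same way from $\bar Y_j$. Let $w^*$ minimize the risk $\mathbb E\|P(w)y-\mu\|^2$.

**Lemma 2** *Let Assumptions 1 and 2 hold and let $s>0$. Then $w_s$ has $\lambda_j=\hat\lambda_j(s)\equiv(1-s/\hat v_j)_+$, and $w^*$ has $\lambda_j=\lambda_j^*\equiv1-\sigma^2/v_j$.*

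This is the isotonic representation mentioned in Section 1. Next define
$$\alpha_j=\frac{\|\Pi_ja\|^2}{\|P_0a\|^2},\qquad \nu=1+\sum_j\alpha_j,\qquad \gamma=\max_j\frac{\alpha_j}{d_j}.$$
Here $\alpha_j$ is the variance that step $j$ adds to the estimated contrast, relative to its variance in the core-only model. The number $\nu$ is the variance inflation from the core-only model to the full model.

A *run* is a set $B$ of consecutive steps in one list. We write $d(B)$, $\alpha(B)$, $Y(B)$ and so on for sums over $B$. For list $g$, let
$$\psi_g=\max\left\{\sum_r\sqrt{\frac{\alpha(B_r)}{d(B_r)}}\;:\;B_r\text{ disjoint runs in list }g,\ \ \sum_r\frac1{\sqrt{d(B_r)}}\le1\right\},\qquad \Psi=\sum_{g=1}^J\psi_g .\tag{2}$$

The estimator pools steps into runs that share one weight. Estimating the weight of a run $B$ can bias the statistic by about $\sqrt{\alpha(B)/d(B)}$. The run stays separate from its neighbors only if their weights differ by about $d(B)^{-1/2}$. The weights can fall by at most one along a list, which explains the constraint in (2).

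**Lemma 3** $\sqrt\gamma\le\Psi\le J^{2/3}(\nu-1)^{1/3}\gamma^{1/6}$.

Let $T(w)=a^\top P(w)u/(\sigma\|P(w)a\|)$, so that $t_n=T(\hat w)\sigma/\hat\sigma$.

**Theorem 1** *Let Assumptions 1 and 2 hold.*

*(i) There is a constant $C$, depending only on $\kappa$, such that for every $\mu\in\mathbb R^n$ and $\delta\in[0,1/2]$,*
$$\mathbb E\sup_{|s/\sigma^2-1|\le\delta}\big|T(w_s)-T(w^*)\big|\le C\big(\Psi+\delta\sqrt\nu\big).$$

*(ii) Suppose the errors are normal and steps do not shrink. Then some $\mu$ in the column space of $X$ satisfies*
$$\mathbb E\,T(w_{\sigma^2})\ge c\,\nu^{-3/2}\Psi ,$$
*where $c>0$ is an absolute constant.*

Under the conditions of part (ii), $T(w^*)$ is exactly $\mathrm N(0,1)$. The worst-case Wasserstein distance between $T(w_{\sigma^2})$ and $\mathrm N(0,1)$ therefore lies between $c\nu^{-3/2}\Psi$ and $C\Psi$, whatever the sample size and the number of models.

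### 3.2 Uniform Inference

All quantities other than $\kappa$ may now depend on $n$.

**Assumption 3** *$K/n\to0$, and $\mu\in\Theta_n\equiv\{\mu:\|(I-P_L)\mu\|^2\le\eta_nn\sigma^2\}$ for a given sequence $\eta_n\to0$.*

Assumption 3 makes $\sigma^2$ estimable. It leaves the coefficients on $X$ unrestricted, so the order of the regressors need not reflect their importance.

**Assumption 4** *$\nu$ is bounded. Either the errors are normal, or $\max_{m,i}|(P_ma)_i|/\|P_0a\|\to0$.*

The last condition is the usual requirement that no observation be influential.

**Theorem 2** *Let Assumptions 1–4 hold.*

*(i) If $\Psi\to0$, then*
$$\sup_{\mu\in\Theta_n}\sup_x\big|\mathrm P(t_n\le x)-\Phi(x)\big|\to0.\tag{3}$$
*If $k_R$ is fixed, and Assumption 4 and $\Psi\to0$ hold for every sequence of nonzero contrasts in the row space of $R$, then $W_n\to_d\chi^2(k_R)$ uniformly over $\Theta_n$.*

*(ii) Suppose the errors are normal, and either $J$ is bounded or steps do not shrink. If $\Psi\not\to0$, then (3) fails. If $\Psi\to\infty$, then $t_n\to_p\infty$ along some sequence $\mu_n\in\Theta_n$.*

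For nested models and a single core coefficient, let $R_j^2$ be the partial $R^2$ of that core regressor on step $j$, given the other core regressors and the earlier steps.

**Corollary 1** *Let the models be nested and let Assumptions 1, 3 and 4 hold. Then (3) holds if*
$$\max_jR_j^2/d_j\to0 .$$
*With normal errors, this condition is also necessary.*

The usual interval also covers the full-model coefficient when the optimal weights leave little omitted-variable bias. Individual models may still be badly biased.

**Corollary 2** *Let Assumptions 1–4 hold and let $\Psi\to0$. Along any sequence with $\sum_j(1-\lambda_j^*)|a^\top\Pi_j\mu|=o(\sigma\|P_0a\|)$, the statistic (1) with $\beta^{(L)}$ in place of $\beta(\hat w)$ converges to $\mathrm N(0,1)$.*

### 3.3 Fixed Dimension and All Subsets

The next result needs no list structure.

**Theorem 3** *Fix $K$, $R$ and any family of models containing the core-only and full models. Suppose $n^{-1}X^\top X$ has a positive definite limit, $\lim\nu>1$, $u\sim\mathrm N(0,\sigma^2I)$ and $\mu=X_c\beta_c+X_ph/\sqrt n$. Then $t_n$ does not converge to $\mathrm N(0,1)$ for Lebesgue-almost every $h$.*

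Thus, for the target $\beta(\hat w)$, the conclusion of Theorem 4 of Xie (2012) fails in the fixed-regressor version of his local framework. Conditioning on estimated weights does not preserve normality.

For all subsets of many orthogonal regressors, the identities of Stein (1981) provide a repair. The variance adjustment below follows the second-order Stein method of Bellec and Zhang (2021). Define
$$\hat b_j=2\hat\sigma_L^2\,\hat s\;\frac{a^\top\Pi_jy}{Y_j^2}\;1\{Y_j>\hat s\}.$$

**Theorem 4** *Let Assumption 2 hold with one regressor in each list, and let $u\sim\mathrm N(0,\sigma^2I)$. Suppose $K/n\to0$, $\nu$ is bounded and $\gamma\to0$. Then, uniformly over $\mu$ in the column space of $X$,*
$$\frac{\hat\beta(\hat w)-\sum_j\hat b_j-\beta(\hat w)}{\big(\hat\sigma^2\|P(\hat w)a\|^2+\sum_j\hat b_j^2\big)^{1/2}}\to_d\mathrm N(0,1).$$

## 4 Choosing the Approximation Models

### 4.1 Balanced Designs

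Suppose there are $p=JNd$ potential regressors, in $J$ lists of $N$ steps of size $d$. Let all $\alpha_j$ be equal, let $\nu>1$ be fixed and let $p\to\infty$. Every run contributes $\sqrt{(\nu-1)/p}$ to (2). By convexity, at most $\min\{N,(Nd)^{1/3}\}$ runs in a list can satisfy the constraint, and runs of equal length attain this order. Hence
$$\Psi\asymp Jp^{-1/2}\min\{N,(Nd)^{1/3}\}.$$

**Table 1: Validity in balanced designs (Assumptions 1–4, normal errors)**

| Approximation models | Order of $\Psi$ | When (3) holds |
|---|---|---|
| Nested, one regressor at a time | $p^{-1/6}$ | always |
| $J$ lists, one regressor at a time | $J^{2/3}p^{-1/6}$ | iff $J=o(p^{1/4})$ |
| All subsets of $J$ groups | $Jp^{-1/2}$ | iff $J=o(p^{1/2})$ |
| All subsets of single regressors | $p^{1/2}$ | never; worst-case coverage tends to zero |

### 4.2 Grouping

In a nested family, the researcher can always enforce the condition of Corollary 1. Merge $p\ge d$ single regressors into steps with sizes between $d$ and $2d$. Then $R_j^2/d_j\le1/d$.

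This raises the lowest risk $\xi_n=\min_w\mathbb E\|P(w)y-\mu\|^2$ by at most $2d\sigma^2$. Indeed, replace each $\lambda_j^*$ by its value at the start of the merged step. The squared bias does not rise, and $\sum_j\lambda_j^2$ rises by at most $2d$ by telescoping.

Therefore, if $p\to\infty$ and $\xi_n/\sigma^2\to\infty$, a slowly growing $d$ gives (3) under Assumptions 1, 3 and 4, and leaves the lowest risk unchanged to first order. Hansen (2014) recommended grouping to reduce risk. Validity of inference is a second reason for it.

### 4.3 Averaging Versus Selection

**Proposition 1** *Consider only the core-only and full models, differing by $d\to\infty$ regressors. Let $K/n\to0$, let $\nu>1$ be fixed and let $u\sim\mathrm N(0,\sigma^2I)$. Then (3) holds for averaging. If the prediction criterion instead selects one model, then along some $\mu_n$ in the column space of $X$, the statistic (1) converges to a law with mean $\sqrt{(1-1/\nu)/(3\pi)}$.*

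## 5 Conclusion

For the families studied here, the regressors alone determine whether the estimation of the weights can be ignored. Under our assumptions, nested averaging supports standard inference on the average coefficient when no single added regressor explains much of the core regressor. Averaging over all subsets can fail completely under the same condition.

We have not treated heteroskedasticity, the bootstrap, or non-nested models with many correlated regressors. The exact condition under unbounded variance inflation also remains open.

## A Proof

We normalize $\sigma=\|P_0a\|=1$, so that $1\le\|P(w)a\|^2\le\nu$. Put $z_0=a^\top P_0u$ and $z_j=a^\top\Pi_ju$. These variables are uncorrelated, with variances $1$ and $\alpha_j$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable and $[i,l]$ for the run from $i$ to $l$. The *sample density* of a run is $Y(B)/d(B)$ and its *mean density* is $\bar Y(B)/d(B)$.

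We use two standard results.

**(I)** (Robertson, Wright and Dykstra 1988, Chapter 1.) The $\hat v_j$ are the slopes of the least concave majorant of the origin and the points $(d[1,j],Y[1,j])$. Moreover,
$$\hat v_j=\min_{i\le j}\max_{l\ge j}\frac{Y[i,l]}{d[i,l]}=\max_{l\ge j}\min_{i\le j}\frac{Y[i,l]}{d[i,l]}.$$
The *block* $\hat B_j$ is the maximal run containing $j$ on which $\hat v$ is constant. Runs that start where $\hat B_j$ starts have sample density at most $\hat v_j$. Runs that end where it ends have sample density at least $\hat v_j$. The same statements hold for $v$ and $\bar Y$.

**(M)** (Móricz 1976, Theorem 1.) Let $c_i\ge0$. If $\mathbb E(V_i+\dots+V_l)^4\le(c_i+\dots+c_l)^2$ for all $i\le l$, then $\mathbb E\max_l(V_1+\dots+V_l)^4\le C(\sum_ic_i)^2$.

**Proof of Lemma 1.** Xie's estimator is $\hat\sigma^2\|P(\hat w)a\|^2$ plus the bias term $\big(\sum_m\hat w_m[a^\top P_my-\hat\beta(\hat w)]\big)^2$, which is zero. This proves (i).

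Since $\phi'/\phi=2n/(n^2-k^2)$, the gradient of MAPC at $\hat w$ is a positive multiple of the gradient of $\mathrm{RSS}+2\hat sk$. The latter function is convex, so the first-order condition on the simplex gives (ii).

For (iii), use $\mathrm{RSS}\ge S$, $\hat\sigma^2=\hat s(n+k(\hat w))/n$, and $(n+k(\hat w))\hat\sigma^2=\mathrm{RSS}(\hat w)\phi(k(\hat w))\le S\phi(K)$. ∎

We have $|\sqrt S-\|u\||\le\|(I-P_L)\mu\|+\|P_Lu\|$. Under Assumptions 1 and 3, part (iii) therefore gives
$$\hat s\to_p1\quad\text{and}\quad\hat\sigma^2\to_p1,\quad\text{uniformly over }\Theta_n.\tag{4}$$

**Proof of Lemma 2.** Product weights generate every collection of nonincreasing sequences $\lambda$ in $[0,1]$, so the problem separates across lists. With $q_j=1-\lambda_j$, the criterion for one list equals a constant plus
$$\sum_j(Y_jq_j^2-2sd_jq_j)=2\int_0^1\sum_{j:\,q_j>x}(xY_j-sd_j)\,dx .$$
The set $\{j:q_j>x\}$ is a final segment. By (I), for all but finitely many $x$, the unique minimizing final segment is $\{j:\hat v_j<s/x\}$. Hence $q_j=\min(1,s/\hat v_j)$. The risk equals $\mathbb E\,\mathrm{RSS}+2k-n$, so the same argument gives $\lambda^*$. ∎

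**Proof of Lemma 3.** A single step satisfies the constraint in (2), which gives the lower bound. Every run satisfies
$$\sqrt{\alpha(B)/d(B)}\le\gamma^{1/6}\,\alpha(B)^{1/3}\,\big(d(B)^{-1/2}\big)^{2/3}.$$
Hölder's inequality gives $\psi_g\le\gamma^{1/6}A_g^{1/3}$, where $A_g$ is the sum of the $\alpha_j$ in list $g$. Summing over $g$ and using concavity gives the upper bound. ∎

**Lemma 4** *Let Assumptions 1 and 2 hold, let $B_1\subset\dots\subset B_N$ be runs, and let $h>0$. Then*
$$\Big\|\max_l|z(B_l)|\Big\|_2\le C\sqrt{\alpha(B_N)},\qquad \Big\|\max_l\frac{|Y(B_l)-\bar Y(B_l)|}{\max\{\bar Y(B_l),h\}}\Big\|_2\le\frac C{\sqrt h}.$$

**Proof.** For a projection $H$ and a vector $b$, we have $\mathbb E(b^\top Hu)^4\le C\|Hb\|^4$. The quantity $\|Hb\|^2$ is additive over orthogonal projections, so (M) gives the first bound.

For $H=\Pi(B)$, write
$$Y(B)-\bar Y(B)=2\mu^\top Hu+\sum_{i\ne i'}H_{ii'}u_iu_{i'}+\sum_iH_{ii}(u_i^2-1).$$
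The first term is handled as above. By the inequalities of Burkholder and Minkowski, the second has fourth moment at most $C(\operatorname{Tr}H)^2$, so (M) applies again.

Symmetrize the third term with independent random signs. Given $u$, its fourth moment is at most $3\big(\sum_iH_{ii}(u_i^2-1)^2\big)^2$, because $H_{ii}^2\le H_{ii}$. The inner sum is additive in $H$. Applying (M) conditionally bounds the conditional second moment of the maximum by $C\sum_i\Pi(B_N)_{ii}(u_i^2-1)^2$, whose mean is at most $Cd(B_N)$.

Together these bounds give $\|\max_l|Y(B_l)-\bar Y(B_l)|\|_2\le C\bar Y(B_N)^{1/2}$. Apply this to the runs with $\bar Y(B_l)\le h$ and to those with $2^{i-1}h<\bar Y(B_l)\le2^ih$, and sum over $i\ge1$. ∎

**Proof of Theorem 1(i).** Let $\hat q_j(s)=\min(1,s/\hat v_j)$, $q_j(s)=\min(1,s/v_j)$ and $e_j=\hat q_j-q_j$. Fix a list with index $\psi$. We first prove, with sums over this list, that
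$$\mathbb E\sup_{0<s\le2}\Big|\sum_je_j(s)z_j\Big|\le C\psi,\qquad \Big\|\sup_{0<s\le2}\Big(\sum_j\alpha_je_j(s)^2\Big)^{1/2}\Big\|_2\le C\psi.\tag{5}$$
We may assume $\psi>0$.

*Step 1: bracketing.* For each run $B=[i,l]$ there is a variable $\epsilon_B\ge0$ with $\|\epsilon_B\|_2\le Cd(B)^{-1/2}$ such that, for all $s>0$,
$$\hat q_l(s)\ge q_i(s)-\epsilon_B,\qquad \hat q_i(s)\le q_l(s)+\epsilon_B.\tag{6}$$

To see this, let $i_0$ be the first step of the block of $v$ containing $i$. Every run $[i_0,l']$ with $l'\ge l$ has mean density at most $v_i$ and has $\bar Y\ge d(B)$. By (I) and Lemma 4, $\hat v_l\le(1+\epsilon)v_i$ with $\|\epsilon\|_2\le Cd(B)^{-1/2}$. This gives the first inequality.

Now let $l_0$ be the last step of the block of $v$ containing $l$. The runs $[i',l_0]$ with $i'\le i$ give $\hat v_i\ge(1-\epsilon')v_l$ in the same way. Hence $q_l\ge(1-\epsilon')\hat q_i\ge\hat q_i-\epsilon'$. Take $\epsilon_B=\epsilon+\epsilon'$.

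*Step 2: a partition.* Put $\ell=9\psi^2$, and call a run *large* if $\alpha(B)\ge\ell$. Any family of disjoint large runs satisfies
$$\sum_rd(B_r)^{-1/2}\le1,\qquad\text{and hence}\qquad\sum_r\sqrt{\alpha(B_r)/d(B_r)}\le\psi.\tag{7}$$
Otherwise, since each $d(B_r)^{-1/2}\le1$, some subfamily would have $\sum d(B_r)^{-1/2}\in[1/2,1]$. Then (2) would give $\psi\ge\sqrt\ell/2=3\psi/2$.

Moving along the list, cut off the shortest large run repeatedly. This gives large runs $I_1,\dots,I_N$ and a remainder $I_{N+1}$ with $\alpha(I_{N+1})<\ell$. Call a step *heavy* if $\alpha_j\ge\ell$. A heavy step must be the last step of its $I_r$. Removing the heavy steps leaves runs $I_r^\circ$ with $\alpha(I_r^\circ)<2\ell$.

For a heavy step, (6) gives $|e_j|\le\epsilon_{\{j\}}$. By (7), the heavy steps contribute at most $C\sum\sqrt{\alpha_j/d_j}\le C\psi$ to each expression in (5).

*Step 3: the remaining steps.* For $2\le r\le N-1$, let $i$ be the first step of $I_{r-1}$ and $l$ the last step of $I_{r+1}$. By (6) and monotonicity, for each $s\le2$ all values of $\hat q(s)$ and $q(s)$ on $I_r$ lie in one interval of length at most
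$$\omega_r=2(1/v_l-1/v_i)+\epsilon_{I_{r-1}}+\epsilon_{I_{r+1}}.$$
For the other values of $r$, of which there are at most three, take $\omega_r=1$. Since $1/v$ is nondecreasing in $[0,1]$, the nonrandom terms in the display sum to at most 6. By (7), $\sum_r\|\omega_r\|_2\le C$.

On $I_r^\circ$, the sequence $e$ is bounded by $\omega_r$ and has total variation at most $2\omega_r$. Summation by parts gives
$$\Big|\sum_{j\in I_r^\circ}e_jz_j\Big|\le3\omega_rM_r,$$
where $M_r$ is the largest absolute partial sum of $z$ on $I_r^\circ$. Lemma 4 gives $\|M_r\|_2\le C\sqrt\ell$. Also $(\sum_{I_r^\circ}\alpha_je_j^2)^{1/2}\le\sqrt{2\ell}\,\omega_r$. Summing over $r$ and using the Cauchy–Schwarz inequality proves (5).

*Step 4: conclusion.* With sums over all lists,
$$\sum_j\big(q_j(s)-q_j(1)\big)z_j=\int_1^s\sum_j\frac{1\{v_j>x\}}{v_j}\,z_j\,dx .$$
The integrand has $L^2$ norm at most $\sqrt\nu$. Also $|q_j(s)-q_j(1)|\le|s-1|$. Put $\Delta_s=(P(w_s)-P(w^*))a$. Summing (5) over the lists, we obtain
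$$\mathbb E\sup_{|s-1|\le\delta}|\Delta_s^\top u|+\Big\|\sup_{|s-1|\le\delta}\|\Delta_s\|\Big\|_2\le C(\Psi+\delta\sqrt\nu).\tag{8}$$
The result follows because $|T(w_s)-T(w^*)|\le|\Delta_s^\top u|+|T(w^*)|\,\|\Delta_s\|$ and $\|T(w^*)\|_2=1$. ∎

The lower bound needs two more lemmas. A *padded run* is a run $E$ with a nonempty final segment $F$, such that either $E=F$ is a single step or $d(E\setminus F)\ge d(E)/5$. Its *value* is $\sqrt{\alpha(F)/d(E)}$. A family of padded runs in one list is *admissible* if the $E_r$ are disjoint and $\sum_rd(E_r)^{-1/2}\le1$. Let $\psi^-$ be the largest total value of an admissible family.

**Lemma 5** *If steps do not shrink, then $\psi\le C\psi^-$ in each list.*

**Proof.** If $\psi^-=0$, all $\alpha_j$ in the list vanish. Otherwise put $\ell=9(\psi^-)^2$ and define large runs with this $\ell$. As in (7), disjoint padded runs with $\alpha(F)\ge\ell$ form an admissible family.

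Take a family attaining $\psi$. Its runs that are not large contribute at most $\sqrt\ell$. Cut each large run $B$ as in Step 2. The large pieces carry at least half of $\alpha(B)$, so one of them has at least half of the ratio $\alpha(B)/d(B)$. If that piece has $\alpha\ge2\ell$, replace it by its last step, which carries at least half of its $\alpha$. We obtain a large run $B'\subset B$ with
$$\sqrt{\alpha(B)/d(B)}\le2\sqrt{\alpha(B')/d(B')},$$
which either is a single step or has $\alpha(B')<2\ell$.

The single steps have total value at most $\psi^-$. List the other runs in order as $B_1',B_2',\dots$, and put $x_r=d(B_r')^{-1/2}$. Call $r\ge2$ *good* if $d(B_r')\le4d(B_{r-1}')$.

For good $r$, add steps to the left of $B_r'$ until their dimension reaches $d(B_r')/4$. This does not go beyond the start of $B_{r-1}'$. Since steps do not shrink, the resulting padded run has dimension at most $9d(B_r')/4$. These padded runs are disjoint for each parity of $r$, so $\sum_{\text{good}}x_r\le3$.

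Every other $r\ge2$ has $x_r<x_{r-1}/2$. Thus $\sum x_r\le1+3+\frac12\sum x_r$, so $\sum x_r\le8$. We conclude that $\psi\le\sqrt\ell+2(\psi^-+8\sqrt{2\ell})\le C\psi^-$. ∎

**Lemma 6** *Let Assumption 2 hold with $u\sim\mathrm N(0,I)$. Choose a possibly empty admissible family in each list, with total value $\mathcal V$ over all lists. There is a $\mu$ in the column space of $X$ such that, for all $s\in[1/2,2]$,*
$$\mathbb E\,a^\top P(w_s)u\ge c\,\mathcal V,\qquad \mathbb E\,T(w_s)\ge c\,\nu^{-3/2}\mathcal V,$$
*and $\mathbb E\hat\lambda_j(s)z_j=0$ in every list whose family is empty.*

**Proof.** *Step 1: the mean.* Let $o_j=\Pi_ja/\sqrt{\alpha_j}$, or any unit vector in the range of $\Pi_j$ if $\alpha_j=0$. We take $\mu=\sum_j\tau_jo_j$ with $\tau_j\ge0$, so that $\bar Y_j=d_j+\tau_j^2$. In lists with an empty family, set $\tau_j=0$.

Consider another list. Discard padded runs of value zero, order the rest as $E_1,E_2,\dots$, and put $x_r=d(E_r)^{-1/2}$. Let $H\ge6$ be a constant chosen below. Divide the list into *pieces*, namely the $E_r$ and the single steps outside them. Give $E_r$ the level
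$$\Lambda_r=H\Big(1+x_r+2\sum_{r'>r}x_{r'}\Big).$$
Give an outside step the level $H(1+2\sum x_{r'})$, where the sum runs over later $E_{r'}$. All levels lie in $[H,3H]$. Pieces before $E_r$ have level at least $\Lambda_r+Hx_r$, and pieces after it have level at most $\Lambda_r-Hx_r$.

Choose $\tau_j$ for each outside step so that its mean density equals its level. Set $\tau_j=0$ on $E_r\setminus F_r$ and $\tau_j^2=d(E_r)\alpha_j/\alpha(F_r)$ on $F_r$. Then raise $\tau_j$ in the last step until $E_r$ has mean density $\Lambda_r$. That last step has $\bar Y_j\ge(H-2)d(E_r)$.

Proper initial segments of $E_r$ have mean density at most $6\le H$. So in every piece, initial segments have mean density at most the level, and final segments have mean density at least the level. Write $E_r=[i,l]$. It follows that the mean density of a run is

- (a) at most $\Lambda_r$ if it starts at $i$;
- (b) at least $\Lambda_r$ if it ends at $l$;
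- (c) at least $\Lambda_r+Hx_r$ if it ends at $i-1$;
- (d) at most $\Lambda_r-Hx_r$ if it starts at $l+1$.

*Step 2: the blocks.* Let $h=Hd(E_r)/5$. Let $\mathcal G_r$ be the event that every run of these four types satisfies
$$|Y(B)-\bar Y(B)|\le\tfrac1{10}x_r\max\{\bar Y(B),h\}.$$
By Lemma 4, $\mathrm P(\mathcal G_r^c)\le C/H$. Fix $H$ so that this is at most $1/40$.

On $\mathcal G_r$, bounds (a)–(d) hold for sample densities up to an error of $0.3Hx_r$, for all runs of type (b) and for the other runs with $d(B)\ge d(E_r)/5$. For (a) and (d) this is because $\max\{\bar Y(B),h\}\le3Hd(B)$. For (b) and (c) it is because $\bar Y(B)\ge h$.

By (I), each $j\in F_r$ then has $|\hat v_j-\Lambda_r|\le0.3Hx_r$. Suppose the part of $\hat B_j$ before $i$ had dimension at least $d(E_r)$. By (c), this initial segment of $\hat B_j$ would have sample density at least $\Lambda_r+0.7Hx_r>\hat v_j$, contradicting (I). The part after $l$ is treated in the same way using (d). Hence, on $\mathcal G_r$,
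$$2<\hat v_j\le4H\quad\text{and}\quad d(\hat B_j)\le3d(E_r)\qquad\text{for }j\in F_r.\tag{9}$$

*Step 3: integration by parts.* For any step $j$, let $\zeta_j=o_j^\top y\sim\mathrm N(\tau_j,1)$, so that $z_j=\sqrt{\alpha_j}(\zeta_j-\tau_j)$. The blocks are locally constant almost everywhere, and $\hat v_j=Y(\hat B_j)/d(\hat B_j)$. So $\hat\lambda_j(s)$ is Lipschitz in $\zeta_j$, with derivative $2s\zeta_jD_j$, where
$$D_j=\frac{1\{\hat v_j>s\}}{\hat v_j^2\,d(\hat B_j)} .$$
The variable $D_j$ depends on $\zeta_j$ only through $|\zeta_j|$. Let
$$\chi_j=\mathbb E\big(\zeta_j\,\big|\,|\zeta_j|\big)=|\zeta_j|\tanh(\tau_j|\zeta_j|)\ge0 .$$
Stein's identity gives
$$\mathbb E\hat\lambda_j(s)z_j=2s\sqrt{\alpha_j}\;\mathbb E\chi_jD_j\ge0,$$
with equality if $\tau_j=0$.

We have $\mathbb E\chi_j=\tau_j$. Since $\chi_j\le\min(|\zeta_j|,\tau_j\zeta_j^2)$, we also have $\mathbb E\chi_j^2\le10\tau_j^2$. Therefore $\mathbb E\chi_j1_{\mathcal G_r}\ge\tau_j/2$. By (9),
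$$\sum_{j\in F_r}\mathbb E\hat\lambda_j(s)z_j\ge\sum_{j\in F_r}\frac{\sqrt{\alpha_j}\,\tau_j}{96H^2d(E_r)}\ge\frac1{96H^2}\sqrt{\frac{\alpha(F_r)}{d(E_r)}} .$$
Summing gives the first inequality.

For the second, put $\hat V(s)=1+\sum_j\alpha_j\hat\lambda_j(s)^2$. Differentiating $\hat\lambda_j\hat V^{-1/2}$ instead of $\hat\lambda_j$ multiplies $D_j$ by
$$\big(\hat V-\hat\lambda_j^2\,\alpha(\hat B_j)\big)\hat V^{-3/2}\ge\nu^{-3/2},$$
which is also even in $\zeta_j$. Finally, $\mathbb Ez_0\hat V^{-1/2}=0$ by independence. ∎

**Proof of Theorem 1(ii).** Apply Lemma 6 to families attaining $\psi^-$ in each list, and use Lemma 5. ∎

**Proof of Theorem 2.** (i) Take any sequence $\mu_n\in\Theta_n$. Lyapunov's theorem and Assumption 4 give $T(w^*)\to_d\mathrm N(0,1)$. By (4), there is a sequence $\delta_n\to0$ with $\mathrm P(|\hat s-1|>\delta_n)\to0$. Theorem 1(i) then gives $t_n=T(w^*)+o_p(1)$. Since the sequence was arbitrary, (3) follows.

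For $W_n$, change the basis of the row space so that $A^\top P_0A=I$. Then $A^\top P(w)^2A$ is bounded and at least $I$. Applying (8) to each column of $A$ lets us replace $\hat w$ by $w^*$ up to $o_p(1)$. The Cramér–Wold device completes the argument.

(ii) Write $U(s)=a^\top P(w_s)u=z_0+\sum_gU_g(s)$, where $U_g(s)$ is the sum of $\hat\lambda_j(s)z_j$ over list $g$. Let $\bar U(s)=\mathbb EU(s)$. Under normality, $z_0$ and the processes $U_g$ are independent.

For $s\in[1/2,2]$, both $\hat\lambda_j(s)$ and its derivative $-1\{\hat v_j>s\}/\hat v_j$ have bounded size and bounded total variation along a list. Summation by parts and Lemma 4 give $\mathbb EU_g(s)^2+\mathbb EU_g'(s)^2\le CA_g$. Hence $U(s)$ and $U'(s)$ have variances at most $C\nu$. Integrating $U'-\bar U'$ and using (4), we get
$$U(\hat s)=Z_n+\bar U(\hat s)+o_p(1),\qquad Z_n\equiv U(1)-\bar U(1),\tag{10}$$
where $\mathbb EZ_n=0$ and $\mathbb EZ_n^2\le C\nu$. Also $\hat V(\hat s)=\hat V(1)+o_p(1)$.

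If $\Psi\to\infty$, then $J$ is unbounded by Lemma 3, so steps do not shrink. Lemmas 5 and 6 give $\mu_n$ with $\bar U(s)\ge c\Psi$ on $[1/2,2]$. By (10), $t_n\to_p\infty$.

Now suppose only that $\Psi\ge\varepsilon>0$ along a subsequence. Passing to a further subsequence leaves two cases.

*Case 1: $\gamma$ is bounded away from zero.* Apply Lemma 6 to the single step attaining $\gamma$. Only one list contributes to $\bar U$, so $\bar U$ is bounded and Lipschitz, uniformly in $n$. By (10), $t_n=T(w_1)+o_p(1)$, where $w_1$ is $w_s$ at $s=1$. The variables $T(w_1)$ are bounded in $L^2$ and have means at least $c\nu^{-3/2}\sqrt\gamma$. They cannot converge to $\mathrm N(0,1)$.

*Case 2: $\gamma\to0$.* By Lemma 3, $J$ is again unbounded, so we can choose $\mu_n$ with $\bar U(s)\ge c\varepsilon$ on $[1/2,2]$. Independence across lists and (5) give
$$\operatorname{Var}\hat V(1)\le C\sum_gA_g\psi_g^2\le C\nu^{5/3}\gamma^{1/3}\to0 .$$
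Suppose $t_n\to_d\mathrm N(0,1)$. Along a subsequence, $\hat V(1)$ converges in probability to a constant $V$, and $(t_n,Z_n)\to_d(t,Z)$ with $\mathbb Et=\mathbb EZ=0$. But (10) gives $t\sqrt V\ge Z+c\varepsilon$ almost surely, which is a contradiction. ∎

**Proof of Corollary 1.** By the Frisch–Waugh–Lovell theorem, $R_j^2=\alpha_j/(1+\alpha_1+\dots+\alpha_j)$, which lies between $\alpha_j/\nu$ and $\alpha_j$. Apply Lemma 3 with $J=1$ and Theorem 2. ∎

**Proof of Corollary 2.** Let $l_0$ end the block of $v$ containing $j$. Every run $[i,l_0]$ with $i\le j$ has mean density at least $v_j$, and so has $\bar Y\ge v_j$. By (I) and Lemma 4, $\hat v_j\ge(1-\epsilon)v_j$ with $\mathbb E\epsilon^2\le C/v_j$. Thus $\sup_{s\le2}\hat q_j(s)\le4/v_j+1\{\epsilon>1/2\}$, whose mean is at most $C(1-\lambda_j^*)$.

Since $\beta^{(L)}-\beta(\hat w)=\sum_j\hat q_j(\hat s)\,a^\top\Pi_j\mu$, this difference is $o_p(1)$. Theorem 2(i) completes the proof. ∎

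**Proof of Theorem 3.** Let $\tilde X=(I-P_0)X_p$ and $O=\tilde X(\tilde X^\top\tilde X)^{-1/2}$. Then $\zeta=O^\top y\sim\mathrm N(\theta_n,I)$, and $\theta_n$ converges to $\theta$, an invertible linear function of $h$. The matrices $O^\top P_mO$ converge to distinct projections $G_m$ of ranks $d_m$. The vector $O^\top a$ converges to some $b$, and $b\ne0$ because $\lim\nu>1$.

Define
$$f_n(\zeta)=\mathbb E\left[\frac{O^\top P(\hat w)a}{\|P(\hat w)a\|}\,\Big|\,\zeta\right].$$
This function is bounded by one and does not depend on $h$ or $\beta_c$. Take a subsequence along which it has a weak-\* limit $f$ in $L^\infty$. Since $z_0$ is independent of $\hat w$, along this subsequence
$$\mathbb E\,T(\hat w)\to\int f(x)^\top(x-\theta)\,\varphi(x-\theta)\,dx=(\operatorname{div}f*\varphi)(\theta),$$
where $\varphi$ is the standard normal density and the divergence is distributional.

The limit is real analytic in $\theta$. The Fourier transform of $\varphi$ has no zeros, so the limit vanishes identically only if $\operatorname{div}f=0$. Otherwise it is nonzero for almost every $\theta$. Also, $T(\hat w)^2\le\|P_Lu\|^2$, so $T(\hat w)$ is uniformly integrable. By (4), it remains to show that $\operatorname{div}f\ne0$.

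Let $Q(x)=\max_{m\ne0}\|G_mx\|^2/d_m$. The quadratic forms are distinct, so the maximizer is unique almost everywhere. Since $Q(b)>Q(0)$, the function $b^\top\nabla Q$ is not zero almost everywhere. By homogeneity, there is a point $x_0$ with $Q(x_0)=1$, a unique maximizer $m$, and $b^\top G_mx_0\ne0$.

Consider $x$ near $x_0$ with $\|G_mx\|^2>d_m$, and $s$ near one. Put weight $\lambda=1-sd_m/\|G_mx\|^2$ on model $m$ and the rest on model 0. In the limiting Mallows criterion, the derivative for moving weight from model 0 to model $l$ is
$$2sd_l-2x^\top(I-\lambda G_m)G_lx .$$
It is zero for $l=m$, and by continuity it is strictly positive for $l\notin\{0,m\}$. The criterion is convex, and strictly convex along the edge from 0 to $m$, so this is its unique minimizer. The same argument applies to the sample projections for large $n$.

By Lemma 1(iii), $\hat s\to_p1$ conditionally on $\zeta$. Hence, on this nonempty open set,
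$$f=\frac{\lambda G_mb}{(1+\lambda^2\|G_mb\|^2)^{1/2}},\qquad \operatorname{div}f=\frac{2d_m\,b^\top G_mx}{\|G_mx\|^4\,(1+\lambda^2\|G_mb\|^2)^{3/2}}\ne0,$$
with $\lambda$ evaluated at $s=1$. ∎

**Proof of Theorem 4.** Take any sequence of means, and write $\zeta_j=o_j^\top y\sim\mathrm N(\tau_j,1)$, now with $\tau_j\in\mathbb R$. Let $\lambda_s(x)=(1-s/x^2)_+$, with derivative $\dot\lambda_s(x)=2sx^{-3}1\{x^2>s\}$. Both are bounded for $s\in[1/2,2]$. Put
$$\Gamma_j(s)=\lambda_s(\zeta_j)(\zeta_j-\tau_j)-\dot\lambda_s(\zeta_j).$$
Stein's first- and second-order identities for Lipschitz functions give $\mathbb E\Gamma_j(s)=0$ and $\mathbb E\Gamma_j(s)^2=\mathbb E[\lambda_s(\zeta_j)^2+\dot\lambda_s(\zeta_j)^2]$. The numerator of the statistic is
$$z_0+\sum_j\sqrt{\alpha_j}\,\Gamma_j(\hat s)+(1-\hat\sigma_L^2)\sum_j\sqrt{\alpha_j}\,\dot\lambda_{\hat s}(\zeta_j).$$
The last term is $O_p(\sqrt{K/n})$.

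Let $\delta\le1/2$. As functions of $s\in[1-\delta,1+\delta]$, each of $\Gamma_j(s)$, $\lambda_s(\zeta_j)$ and $\dot\lambda_s(\zeta_j)$ has total variation at most
$$\Omega_j=C\delta(1+|\zeta_j-\tau_j|)+C\,1\{|\zeta_j^2-1|\le\delta\},\qquad \mathbb E\Omega_j^2\le C\delta .$$
A squared increment of $\Gamma_j$ is at most $\Omega_j$ times its variation over the same interval, and this bound is additive. Symmetrizing and applying (M) conditionally on finite grids, as in Lemma 4, and then using right-continuity, we obtain
$$\mathbb E\sup_{|s-1|\le\delta}\Big|\sum_j\sqrt{\alpha_j}\big(\Gamma_j(s)-\Gamma_j(1)\big)\Big|^2\le C\nu\delta .$$
So the numerator equals $z_0+\sum_j\sqrt{\alpha_j}\,\Gamma_j(1)+o_p(1)$. The leading term has variance
$$V_n=1+\sum_j\alpha_j\,\mathbb E\big[\lambda_1(\zeta_j)^2+\dot\lambda_1(\zeta_j)^2\big].$$
Since $z_0$ is normal and $\sum_j\alpha_j^2\le\gamma\nu\to0$, Lyapunov's theorem shows that the numerator divided by $\sqrt{V_n}$ converges to $\mathrm N(0,1)$.

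In the squared denominator, (4) lets us replace both variance estimates by one. Replacing $\hat s$ by one then changes it by at most $C\sum_j\alpha_j\Omega_j$ when $|\hat s-1|\le\delta$. The resulting sum has mean $V_n$ and variance at most $C\gamma\nu$. The squared denominator is therefore $V_n+o_p(1)$. ∎

**Proof of Proposition 1.** Here $\Psi=\sqrt{(\nu-1)/d}\to0$, so (3) holds for averaging. Let $k_0=K-d$. The full model is selected when $Y_1>\varrho S$, where
$$\varrho=\frac{\phi(K)}{\phi(k_0)}-1=\frac{2nd}{(n-K)(n+k_0)} .$$
Take $\mu=\tau o_1$ with $\tau^2=\varrho(n-K)-d$, so that $\tau^2/d\to1$. Let $Z_1=o_1^\top u$. Then $(Y_1-\varrho S)/\sqrt d\to_d2Z_1+\sqrt2Z_2$ jointly with $(z_0,Z_1)$, where $z_0,Z_1,Z_2$ are independent standard normal variables.

The limit of the statistic equals $(z_0+\sqrt{\nu-1}\,Z_1)/\sqrt\nu$ when $2Z_1+\sqrt2Z_2>0$, and $z_0$ otherwise. Its mean is $\sqrt{1-1/\nu}\cdot\sqrt{2/3}\,/\sqrt{2\pi}$, as claimed. ∎
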